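\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Decoys in Line: Two Limits to the Optimality of First-Come-First-Served}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Che and Tercieux show that first-come-first-served (FCFS) with no information is an optimal queue design when waiting costs are linear and the queueing process is regular. They conjecture that risk aversion over waiting times would reinforce this conclusion. We show that it can overturn it. Our designer runs one work-conserving exponential server, maximizes throughput, and must keep agents willing to stay. In an $M/M/1$ queue with load below one, take any continuous, strictly increasing marginal waiting cost that starts below, and eventually exceeds, the value of service times the spare capacity. As agents become patient, we find the exact exponential rate at which the unserved fraction vanishes, both under the best FCFS mechanism and under the best mechanism. The second rate is always strictly larger. It is approached by holding back a few early arrivals as \emph{decoys}. We then return to linear costs and allow arbitrary bounded state-dependent arrival rates. The worst-case ratio of optimal to FCFS throughput is of exact order $v/\log v$, where $v$ is the value of service divided by the cost of waiting for one mean service time.

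\medskip
\noindent\textbf{JEL Classification Numbers}: C61, D47, D82, D83
\end{abstract}

\section{Introduction}

A customer on hold cannot see the line and can hang up whenever he likes. He learns about his prospects only from how long he has waited, and what he learns depends on the order in which customers are served. The service order is therefore an instrument for keeping him in line.

Che and Tercieux (2023), henceforth CT, give a strong answer to the question of how this instrument should be used. Suppose that waiting costs are linear and that arrival and service rates satisfy a regularity condition. Then a designer who controls entry, exit, priority and information can do no better than to cap the queue, serve it first-come-first-served (FCFS), and disclose nothing beyond her recommendations. CT attribute this to the low dispersion of waiting times under FCFS. Since risk-averse agents dislike dispersion, CT conjecture in their concluding section that risk-averse time preferences would strengthen the case for FCFS.

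This paper asks: \emph{how far does the optimality of FCFS extend beyond these two assumptions, and how much can be gained where it stops?} We study a single exponential server that works whenever someone is present, and a designer who maximizes throughput. Mechanisms may depend on the whole history since the queue was last empty. In every comparison, FCFS is given its best entry, exit and information rules.

Our main result disproves the conjecture. Let agents arrive at rate $\lambda$ and be served at rate $\mu>\lambda$, and write
\[
\theta=\mu-\lambda,\qquad \gamma=(\sqrt\mu-\sqrt\lambda)^2<\theta .
\]
Service is worth $V$. After waiting for time $t$, an agent has marginal waiting cost $Vh(t/n)$, where $h$ is continuous, strictly increasing and crosses the level $\theta$, and $n$ measures patience. As $n\to\infty$, the best FCFS mechanism fails to serve a fraction $\exp(-\theta T^Fn+o(n))$ of the agents, where $h(T^F)=\theta$. The best mechanism fails to serve a fraction $\exp(-\theta T^*n+o(n))$, where $T^*$ solves
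\[
\frac1{T^*}\int_0^{T^*}\max\{\gamma,h(t)\}\,dt=\theta ,
\]
or is the time at which $h$ reaches $\mu$ if that comes first. Thus FCFS is limited by a \emph{marginal} cost of waiting, and the optimum by an \emph{average} cost. We always have $T^*>T^F$. With quadratic costs and a load of at least one half, the optimal exponent is almost twice that of FCFS.

The reason is as follows. Under FCFS, a fraction $e^{-\theta t}$ of the agents wait longer than $t$, and an uninformed agent expects service at the constant rate $\theta$. Early in his wait this is more than he needs in order to stay, and late in his wait it is too little. FCFS has almost no way to use the early slack. A designer who departs from FCFS can use it by secretly postponing a few agents who were about to be served. We call them \emph{decoys}. Later she serves them quickly. An agent who has waited a long time then believes that he is probably a decoy, with service close at hand, and so he stays even when he is in fact stuck in a long line. This works until the stock of decoys runs out, and we prove that no other mechanism works for appreciably longer. Dispersion hurts agents ex ante, as CT's intuition suggests, but it relaxes the constraints that bind.

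Our second result concerns regularity, which for a single server requires that a longer nonempty queue not attract arrivals faster. We keep CT's linear cost $C$ and set $v=\mu V/C$. For large $v$, a violation of regularity at one queue length can make FCFS worse than the optimum by a factor of order $v/\log v$ in throughput. The better rule serves short queues in random order, which again creates decoys. No bounded state-dependent arrival process produces a gap of larger order. CT's relaxed program can overstate the true optimum by the same order.

\medskip
\textbf{Related Literature.}
The closest work is CT, surveyed in Che (2026). Their online appendix contains a nonregular example in which FCFS does not implement the solution of their relaxed program. That example does not settle whether another discipline does better, or whether the relaxed value can be attained at all. Theorem~\ref{thm:irregular} answers both questions up to constant factors in the worst case. The arguments against FCFS in Hassin (1985) and Leshno (2022) assume that agents observe the queue. Ours apply when the designer controls information.

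Haviv and Ritov (2001) and Shimkin and Mandelbaum (2004) study equilibrium abandonment from invisible queues with nonlinear costs; see also Mandelbaum and Shimkin (2000). The comparison between the hazard rate of service and the marginal cost of waiting comes from this literature, which holds FCFS fixed. Bassamboo and Randhawa (2016) show that treating identical customers differently can help when patience is exogenous. Here patience responds to the discipline through beliefs. Deliberate delay appears in Af\`eche (2013) as a way to screen heterogeneous customers. Pooling good and bad prospects to induce joining or persistence is familiar from Lingenbrink and Iyer (2019) and Ely and Szydlowski (2020). Our designer must also produce the good prospects, using only the order of service.

Finally, we use three classical tools: the convex-order optimality of FCFS (Kingman, 1962; Vasicek, 1977), the queue with a fixed deadline (Barrer, 1957), and the spectral form of the $M/M/1$ busy period (Abate and Whitt, 1988).

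\section{Model and Preliminaries}

We use the single-server case of CT's model, with a general waiting cost.

\paragraph{Agents' payoffs.} An agent's \emph{age} is the time he has spent in the queue. If he leaves at age $w$, he pays $\int_0^wc(t)\,dt$, and he receives $V>0$ if he leaves by being served. His outside option is zero. CT assume $c\equiv C$. Risk aversion over waiting times means that $c$ is increasing.

\paragraph{Primitive process.} When $k$ agents are present, a new one arrives at rate $\lambda_k$. These rates are bounded, and $\lambda_0>0$. Service opportunities follow a Poisson process of rate $\mu$. In this setting CT's regularity condition reads $\lambda_k\le\lambda_{k-1}$ for all $k\ge2$. The $M/M/1$ queue has $\lambda_k\equiv\lambda$.

\paragraph{Designer's policy.} A \emph{mechanism} decides whom to admit, whom to remove and when, and who receives each service opportunity. Removal includes abandonment that the designer recommends. Replacing an incumbent by a newcomer counts as an admission followed by a removal. As in CT, priorities can change at any time, and service is work conserving: an opportunity is used whenever someone is present. An \emph{FCFS mechanism} always serves the oldest agent present. Its admissions and removals are unrestricted.

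A \emph{cycle} starts when an agent arrives at an empty queue. It ends as soon as the queue is empty again, which is at once if that agent is turned away. Decisions may be random and may depend on the entire past of the current cycle. Following Che (2026), we require that the mechanism restart with each cycle and that cycles have finite expected length. This covers CT's Markov policies, as well as policies that depend on ages.

\paragraph{Steady state.} Let $W_i$ be the age at which admitted agent $i$ leaves, and let $\sigma_i\in\{0,1\}$ indicate that he is served. Summing over the agents of one cycle, define
\[
S(t)=\E\sum_i\one_{\{W_i>t\}},\quad
G(t)=\E\sum_i\sigma_i\one_{\{W_i>t\}},\quad
H(t)=\E\sum_i(W_i-t)^+=\int_t^\infty S .
\]
Let $b=G(0)$ be the expected number served in a cycle. A cycle has mean length $b/\mu$, so the long-run throughput is
\begin{equation}\label{eq:throughput}
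\Pi=\frac{b}{b/\mu+1/\lambda_0}.
\end{equation}

\paragraph{Incentives.} A mechanism is \emph{obedient} if
\begin{equation}\label{IC}
U(t):=VG(t)-\int_t^\infty c(x)S(x)\,dx\ \ge\ 0\qquad\text{for all }t\ge0.\tag{IC}
\end{equation}
When $S(t)>0$, the ratio $U(t)/S(t)$ is the steady-state continuation payoff of an agent who knows only that he is still waiting at age $t$. So \eqref{IC} is CT's obedience constraint under no information. Obedience under any other information rule implies \eqref{IC}, by averaging over signals. We can therefore leave information rules out of the notation.

\paragraph{Problem statement.} The designer maximizes throughput. This is the case $\alpha=0$ of CT's objective, where $\alpha$ is the weight on agents' welfare. Let $\Pi^*$ be the supremum of $\Pi$ over obedient mechanisms, and let $\Pi^F$ be its supremum over obedient FCFS mechanisms. CT's main theorem gives $\Pi^F=\Pi^*$ when costs are linear and the process is regular.

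\section{Main Result}\label{sec:main}

Throughout this section the queue is $M/M/1$ with $0<\lambda<\mu$, and
\[
c(t)=Vh(t/n),
\]
where $h$ is continuous and strictly increasing, with $0\le h(0)<\theta<\sup h$. The inequality $h(0)<\theta$ says that the average wait $1/\theta$ is acceptable at the initial marginal cost. If $\theta<\sup h$ failed, FCFS could serve everyone. For a power cost $t^p$ with $p>1$, both inequalities hold, and letting $n\to\infty$ is the same as letting $V\to\infty$.

The \emph{loss} of a mechanism is the fraction $L=1-\Pi/\lambda$ of arrivals who are not served. Write $L_n^F=1-\Pi^F/\lambda$ and $L_n^*=1-\Pi^*/\lambda$. Define
\[
T^F=h^{-1}(\theta),\qquad I(t)=\int_0^t\max\{\gamma,h(x)\}\,dx .
\]
The function $I(t)-\theta t$ starts at zero, strictly decreases until $T^F$, and then strictly increases without bound. Let $T_1>T^F$ be its positive root. Let $T_\mu=h^{-1}(\mu)$, with $T_\mu=\infty$ if $h$ never reaches $\mu$, and set
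\[
T^*=\min\{T_1,T_\mu\}>T^F .
\]

\begin{theorem}\label{thm:main}
Under the assumptions of this section,
\[
\lim_{n\to\infty}-\frac1n\log L^F_n=\theta T^F
\qquad\text{and}\qquad
\lim_{n\to\infty}-\frac1n\log L^*_n=\theta T^* .
\]
In particular, $\Pi^F<\Pi^*$ for all large $n$, and $L_n^*=(L_n^F)^{T^*/T^F+o(1)}$.
\end{theorem}

The ratio $T^*/T^F$ need not be close to one, even when risk aversion is slight.

\begin{corollary}\label{cor:examples}
Fix $\rho=\lambda/\mu<1$.
\begin{enumerate}
\item[(i)] For a quadratic waiting cost,
\[
\frac{T^*}{T^F}=\min\Big\{1+\frac{2\rho^{1/4}}{1+\sqrt\rho},\ \frac1{1-\rho}\Big\},
\]
which exceeds $1.98$ when $\rho\ge1/2$.
\item[(ii)] For the waiting cost $t^p$, the ratio $T^*/T^F$ tends to $e$ as $p\downarrow1$.
\item[(iii)] For every $\varepsilon>0$, the ratio is unbounded over admissible $h$ with $\sup h\le(1+\varepsilon)h(0)$.
\end{enumerate}
\end{corollary}

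Theorem~\ref{thm:main} is the combination of the three propositions below. Proofs are in the Appendix.

\subsection{The Limit of FCFS}

\emph{FCFS with deadline $s$} admits everyone and removes any agent whose age reaches $s$.

\begin{proposition}\label{prop:fcfs}
We have $-\frac1n\log L_n^F\to\theta T^F$. FCFS with deadline $nT^F$ is obedient and attains this rate.
\end{proposition}

An FCFS mechanism can change beliefs only by losing agents. If its loss is much smaller than $e^{-\theta t}$, then an agent of age $t$ holds nearly the beliefs he would hold in an unmanaged queue. Beyond age $nT^F$, those beliefs make him leave.

\subsection{A Lower Bound for Every Mechanism}

\begin{proposition}\label{prop:lower}
We have $\limsup_n-\frac1n\log L_n^*\le\theta T^*$.
\end{proposition}

Two forces deplete a cohort of waiting agents as it ages. Obedience requires it to shrink, cumulatively, at rate at least $h$. Also, nobody can be kept after the queue empties, and long busy periods end at rate $\gamma$. Together these leave at most about $e^{-nI(a)}$ of the cohort at age $an$. On the other hand, congestion makes about $e^{-\theta an}$ of the cohort wait that long under any service order, unless they are lost. The two estimates conflict when $a>T_1$. Beyond age $nT_\mu$, even top priority cannot retain an agent.

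\subsection{Asymptotic Optimality of Decoys}

\begin{definition}
A \emph{decoy mechanism} consists of a deadline $s$, a probability $\eta$, and the law of a release time $Z\in[0,\infty]$. It admits everyone and removes any agent whose age reaches $s$. In each cycle, with probability $\eta$, the first agent is made a decoy and $Z$ is drawn independently. Before age $Z$, the decoy is served only if he is alone. From age $Z$ on, he has top priority. All other agents are served in order of arrival. No agent is told whether he is a decoy.
\end{definition}

So at most one agent per cycle is taken out of order. Let $\beta(t)$ be the hazard rate of the $M/M/1$ busy period, which decreases from $\mu$ to $\gamma$. A decoy who is never released is served at rate $\beta$. The release time lets the designer raise this rate to a chosen target.

\begin{lemma}\label{lem:release}
Let $\xi:[0,s]\to[0,\mu)$ be continuous and nondecreasing. There is a law for $Z$ under which the decoy is still unserved at age $t\le s$ with probability
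\[
D(t)=\exp\Big(-\int_0^t\max\{\beta(x),\xi(x)\}\,dx\Big).
\]
\end{lemma}

We take $\xi(t)$ somewhat above $h(t/n)$, so that a decoy strictly prefers to wait. At old ages, decoys then outnumber all other agents by an exponential factor, and their surplus covers everyone else's deficit.

\begin{proposition}\label{prop:decoy}
Fix $0<\eta<1-h(0)/\theta$ and $r<\theta T^*$. For all large $n$, there is an obedient decoy mechanism with probability $\eta$ whose loss is at most $e^{-rn}$.
\end{proposition}

\section{The Cost of Dropping Regularity}\label{sec:irregular}

In Theorem~\ref{thm:main} both losses vanish, so the two throughputs are close even though the ratio of the losses diverges. We now show that without regularity FCFS can forgo almost all of the attainable throughput.

Let $c\equiv C$ and $v=\mu V/C$, and allow any bounded arrival rates. Let $\Pi^R$ be the value of CT's relaxed program: the supremum of $\mu(1-p_0)$ over distributions $p$ of the queue length that satisfy
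\[
\mu p_{k+1}\le\lambda_kp_k\quad\text{for all }k\ge0,\qquad \sum_{k\ge1}p_k(\mu V-Ck)\ge0 .
\]
Under regularity, CT prove that $\Pi^F=\Pi^*=\Pi^R$.

\begin{theorem}\label{thm:irregular}
There are absolute constants $\kappa_0>0$ and $v_0$ such that the following hold for all $v\ge v_0$.
\begin{enumerate}
\item[(i)] For all bounded arrival rates,
\[
\Pi^F\le\Pi^*\le\Pi^R\le\Big(1+\frac{v}{\lfloor(\log v)/3\rfloor}\Big)\Pi^F .
\]
\item[(ii)] For some arrival rates that violate regularity at exactly one queue length,
\[
\Pi^*\ge\kappa_0\,\frac{v}{\log v}\,\Pi^F .
\]
This gain is achieved by a cutoff policy that removes nobody, serves short queues in random order, and serves long queues FCFS.
\item[(iii)] For some arrival rates that violate regularity at exactly one queue length,
\[
\Pi^R\ge\kappa_0\,\frac{v}{\log v}\,\Pi^* .
\]
\end{enumerate}
\end{theorem}

In both examples, a rarely crossed bottleneck separates short queues from long ones. An agent who joins a short queue gains about $v$, in units of $C/\mu$. An agent who joins a long queue loses an amount of order $\log v$. Ex ante, each agent of the first kind can therefore cover about $v/\log v$ agents of the second kind.

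Under FCFS, however, the first kind has almost vanished while the second kind still wants to leave, and the cover fails. Random order in short queues keeps a constant fraction of the first kind waiting long enough, which gives (ii). If a short queue holds only one agent, there is no order to choose and nothing restores the cover, which gives (iii).

\section{Concluding Remarks}

\textbf{Other objectives.} CT's general objective is $(1-\alpha)R\,\Pi$ plus $\alpha$ times the agents' flow surplus, where $R$ is the profit per service. Under obedience, that surplus lies between $0$ and $V\Pi$. Hence the strict suboptimality of FCFS in Theorem~\ref{thm:main} persists, for each large $n$, when $\alpha>0$ is small enough. If $R\ge V$, the gap in Theorem~\ref{thm:irregular}(ii) persists for every $\alpha<1$, with $\kappa_0$ replaced by $(1-\alpha)\kappa_0$. We make no claim about $\alpha=1$.

\smallskip
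\textbf{What remains open.} Theorem~\ref{thm:main} identifies the optimal exponent, but not an exactly optimal mechanism for fixed $n$. We have not tried to optimize the constants in Theorem~\ref{thm:irregular}, and our $\kappa_0$ is very small. Convex costs in overloaded queues, several servers, and servers that may idle are not covered.

\appendix
\section*{Appendix}

\section{Proofs from Section \ref{sec:main}}

Write $h_n(t)=h(t/n)$ and $m=\mu/\theta$. Then \eqref{IC} reads $G(t)\ge\int_t^\infty h_nS$.

\subsection{The reference queue}

Starting at the beginning of a cycle, feed the same arrivals and service opportunities to a \emph{reference queue} that admits everyone, removes nobody, and serves FCFS. Let $B$ be its first busy period, $N$ the number of agents in it, and $W_i^0$ their waiting times. We use three standard facts about the stable $M/M/1$ queue.

First, $N$ and $B$ have finite moments of all orders, and $\E N=m$. Second, the stationary sojourn time is exponential with rate $\theta$, so
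\begin{equation}\label{eq:ref}
\E\sum_i\one_{\{W_i^0>t\}}=me^{-\theta t}.
\end{equation}
Third, with $\bar\gamma=(\sqrt\mu+\sqrt\lambda)^2$, the density of $B$ at $t$ is
\[
\frac1{2\pi\lambda}\int_\gamma^{\bar\gamma}e^{-xt}\sqrt{(x-\gamma)(\bar\gamma-x)}\,dx
\]
(Abate and Whitt, 1988). So $B$ is a mixture of exponentials whose rates fill $[\gamma,\bar\gamma]$. Its hazard rate $\beta$ is therefore continuous and strictly decreasing, with $\beta(0)=\mu$ and $\beta(\infty)=\gamma$. In particular, $\Pr(B>t)\le e^{-\gamma t}$.

Now fix any mechanism. By work conservation, its queue is never longer than the reference queue during the cycle. So the cycle ends by time $B$ and has at most $N$ arrivals. Let $A$ be the event that some arrival in the cycle is not served, and put
\[
\Delta=\E[\one_A\,N(1+B)].
\]
The loss $L$ is the expected number of unserved arrivals per cycle divided by the expected number of arrivals per cycle. The denominator lies in $[1,m]$, so $\Pr(A)\le mL$. By H\"older's inequality, for each $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$, independent of the mechanism and of $n$, such that
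\begin{equation}\label{eq:holder}
\Delta\le K_\varepsilon L^{1-\varepsilon}.
\end{equation}

\begin{lemma}\label{lem:compare}
For all $s\ge0$, every mechanism satisfies $H(s)\ge(m/\theta)e^{-\theta s}-\Delta$. Every FCFS mechanism also satisfies $S(s)\le me^{-\theta s}+\Delta$.
\end{lemma}

\begin{proof}
Off $A$, the cycle has the same arrival times and departure times as the reference busy period. Only their pairing can differ. For arrival times $x_1<x_2$, departure times $y_1<y_2$ and convex $\varphi$,
\[
\varphi(y_1-x_1)+\varphi(y_2-x_2)\le\varphi(y_2-x_1)+\varphi(y_1-x_2).
\]
Undoing inversions one at a time, with $\varphi(w)=(w-s)^+$, gives $\sum_i(W_i-s)^+\ge\sum_i(W_i^0-s)^+$ off $A$. The right side is always at most $NB$, and its mean is $(m/\theta)e^{-\theta s}$ by \eqref{eq:ref}. This proves the first claim. Under FCFS we have $W_i=W_i^0$ off $A$, while on $A$ at most $N$ agents are admitted. This proves the second.
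\end{proof}

\subsection{Proof of Proposition \ref{prop:fcfs}}

\begin{lemma}\label{lem:deadline}
Under FCFS with deadline $s$, the expected number removed per cycle is $e^{-\theta s}$. For $t<s$, we have $G(t)=\int_t^s\mu e^{-\theta x}dx$ and $S(t)\le me^{-\theta t}$.
\end{lemma}

\begin{proof}
The age of the oldest agent starts at zero and grows at unit speed. He leaves at rate $\mu$, or on reaching $s$. The age then drops by the gap between his arrival and the next one, which is an independent exponential variable with rate $\lambda$. The cycle ends when the age drops below zero.

For $0<x\le s$, let $f(x)\le m$ be the expected number of times the age rises to $x$. Then $f$ is also the occupation density of the age, and $f(s)$ is the expected number of removals. Each rise to $x$ is matched by one drop below $x$, so
\[
f(x)=\int_x^s\mu f(y)e^{-\lambda(y-x)}dy+f(s)e^{-\lambda(s-x)} .
\]
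At $x=0$ the right side counts drops below zero and equals one. Differentiating gives $f'=(\lambda-\mu)f$, so $f(x)=e^{-\theta x}$. Hence $G(t)=\int_t^s\mu f$, and
\[
S(t)=G(t)+e^{-\theta s}=me^{-\theta t}-(m-1)e^{-\theta s}.\qedhere
\]
\end{proof}

Take $s=nT^F$. Then $h_n\le\theta$ on $[0,s]$, so $h_n(t)S(t)\le\mu e^{-\theta t}$ there. By Lemma~\ref{lem:deadline}, the mechanism is obedient, and $L_n^F\le e^{-\theta T^Fn}$.

Conversely, fix $a>T^F$, let $s=an$, and take any obedient FCFS mechanism. By \eqref{IC}, $S(s)\ge G(s)\ge h(a)H(s)$. Lemma~\ref{lem:compare} then gives
\[
(1+h(a))\,\Delta\ \ge\ \Big(\frac{h(a)}\theta-1\Big)me^{-\theta an},
\]
where $h(a)>\theta$. By \eqref{eq:holder}, $\limsup_n-\frac1n\log L_n^F\le\theta a/(1-\varepsilon)$. Let $\varepsilon\downarrow0$ and $a\downarrow T^F$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Fix $a>T^*$ and let $s=an$. We claim that $H(s)=o(e^{-\theta s})$ as $n\to\infty$, uniformly over obedient mechanisms. By the definition of $T^*$, one of the following two cases applies.

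\smallskip
\underline{Case 1: $h(a)>\mu$.} An agent older than $s$ can be served only at an opportunity that occurs while such an agent is present. These times have total length at most $\sum_i(W_i-s)^+$, so $G(s)\le\mu H(s)$. Obedience gives $G(s)\ge h(a)H(s)$. Since $H(s)\le\E[NB]<\infty$, it follows that $H(s)=0$.

\smallskip
\underline{Case 2: $I(a)>\theta a$.} Let $\tau=\min\{t\ge0:h(t)\ge\gamma\}$. Then $\tau<a$ and $I(a)=\gamma\tau+\int_\tau^ah$. Put $\Phi(t)=\int_t^\infty h_nS$. Obedience gives $\Phi\le G\le S$, so $\Phi'=-h_nS\le-h_n\Phi$ almost everywhere. Therefore
\[
h(a)H(s)\le\Phi(an)\le\Phi(\tau n)\exp\Big(-n\int_\tau^ah\Big).
\]
By H\"older's inequality and the tail bound on $B$,
\[
\Phi(\tau n)\le S(\tau n)\le\E[N\one_{\{B>\tau n\}}]\le e^{-\gamma\tau n+o(n)}.
\]
So $H(s)\le e^{-nI(a)+o(n)}$, which proves the claim.

\smallskip
By the claim and Lemma~\ref{lem:compare}, for large $n$ every obedient mechanism has $\Delta\ge\frac m{2\theta}e^{-\theta an}$. Apply \eqref{eq:holder}, and let $\varepsilon\downarrow0$ and $a\downarrow T^*$. \qed

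\subsection{Proof of Lemma \ref{lem:release}}

Let $\zeta=\max\{\beta,\xi\}$, so that $D(t)=\exp(-\int_0^t\zeta)$. For $0<t\le s$, set
\[
\Pr(Z>t)=\exp\Big(-\int_0^t(\zeta-\beta)\Big)\,\frac{\mu-\zeta(t)}{\mu-\beta(t)},
\]
and put the remaining mass at infinity. The fraction equals $\min\{1,(\mu-\xi)/(\mu-\beta)\}$. It is continuous, nonincreasing, and equal to one near zero. The exponential factor has the same three properties. So this defines a law.

Nobody is removed before time $s$, so until then the queue length equals that of the reference queue. The decoy is thus present and unreleased at time $t$ exactly when $Z>t$ and $B>t$. This has probability
\[
y(t)=\Pr(Z>t)\Pr(B>t)=D(t)\,\frac{\mu-\zeta(t)}{\mu-\beta(t)} .
\]
Let $P(t)$ be the probability that he is unserved at $t$. An unreleased decoy is served when the busy period ends, and a released one at the next opportunity. Hence
\[
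P'=-\beta y-\mu(P-y)=-\mu P+(\mu-\zeta)D,\qquad P(0)=1 .
\]
The function $D$ solves this linear equation, so $P=D$. \qed

\subsection{Proof of Proposition \ref{prop:decoy}}

\textbf{The mechanism.} Choose $a\in(0,T^*)$ with $\theta a>r$. Then $h(a)<\mu$ and $I(a)<\theta a$. Choose $\varepsilon>0$ with $\theta a-\varepsilon>\max\{r,I(a)\}$. For $\omega\in[0,1]$, define on $[0,a]$
\[
\hat h=(1-\omega)h+\omega\mu,\qquad J(x)=\int_0^x\max\{\gamma,\hat h\}.
\]
The value $J(a)$ is continuous in $\omega$. It equals $I(a)$ at $\omega=0$ and $\mu a$ at $\omega=1$. Fix $\omega\in(0,1)$ with $J(a)=\theta a-\varepsilon$. Then $h+\delta\le\hat h<\mu$ on $[0,a]$, where $\delta=\omega(\mu-h(a))>0$. Use the deadline $s=an$, and the release time of Lemma~\ref{lem:release} with $\xi(t)=\hat h(t/n)$.

\smallskip
\textbf{The decoys.} Let $e_n=\int_0^{an}(\beta-\gamma)$, which is $o(n)$. We have
\[
\max\{\gamma,\xi\}\le\max\{\beta,\xi\}\le\max\{\gamma,\xi\}+\beta-\gamma .
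\]
Also, $J$ is convex with $J(0)=0$, so $J(x)\le(\theta-\varepsilon/a)x$ on $[0,a]$. It follows that
\begin{equation}\label{eq:D}
D(s)\le e^{-(\theta a-\varepsilon)n},\qquad D(t)\ge e^{-\theta t}e^{\varepsilon t/a-e_n}\quad(0\le t\le s).
\end{equation}

\smallskip
\textbf{The other agents.} Consider an agent $i$ who is not a decoy. He finds no more agents on arrival than he would in the reference queue. While he is present, every opportunity goes to him or to someone who arrived earlier. So $W_i\le W_i^0$. By \eqref{eq:ref}, in a cycle with a decoy, the expected number of other agents who reach age $t$ is at most $me^{-\theta t}$.

\smallskip
\textbf{Obedience.} For $t\ge s$ we have $U(t)=0$. For $t<s$, we bound three contributions to $U(t)/V$. For cycles without a decoy we use Lemma~\ref{lem:deadline}. For the other agents in cycles with a decoy, we count their costs and ignore their services. For the decoy, we use that his service hazard is at least $h_n+\delta$. This gives $U(t)/V\ge\int_t^s\psi$, where
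\begin{align*}
\psi(x)&=(1-\eta)\big(\theta-h_n(x)\big)me^{-\theta x}-\eta\,h_n(x)\,me^{-\theta x}+\eta\delta D(x)\\
&=\big((1-\eta)\theta-h_n(x)\big)me^{-\theta x}+\eta\delta D(x).
\end{align*}
Since $h(0)<(1-\eta)\theta$, there is $a_0\in(0,a)$ with $h(a_0)\le(1-\eta)\theta$. Then $\psi\ge0$ on $[0,a_0n]$. On $[a_0n,s]$, the bound \eqref{eq:D} gives
\[
e^{\theta x}\psi(x)\ge-\mu m+\eta\delta\,e^{\varepsilon a_0n/a-e_n},
\]
which is positive for large $n$. So the mechanism is obedient.

\smallskip
\textbf{The loss.} The loss is at most the expected number removed per cycle. This is at most $me^{-\theta s}+D(s)\le(m+1)e^{-(\theta a-\varepsilon)n}$, which is below $e^{-rn}$ for large $n$. \qed

\subsection{Proof of Corollary \ref{cor:examples}}

Rescaling the argument of $h$ does not change $T^*/T^F$. For the cost $t^{1+z}$ we may therefore take $h(t)=\theta t^z$. Then $T^F=1$ and $T_\mu=(1-\rho)^{-1/z}$. Let $\chi=\gamma/\theta=(1-\sqrt\rho)/(1+\sqrt\rho)$. The equation $I(T_1)=\theta T_1$ becomes
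\[
T_1^{1+z}-(1+z)T_1+z\chi^{1+1/z}=0,\qquad T_1>1 .
\]
For $z=1$, this gives $T_1=1+\sqrt{1-\chi^2}$, which proves (i). As $z\downarrow0$, it gives $T_1^z=1+z-o(z)$, so $T_1\to e$, while $T_\mu\to\infty$. This proves (ii).

For (iii), let $h$ rise linearly from $\theta/\sqrt{1+\varepsilon}$ to $\theta$ on $[0,1]$. Continue it strictly increasing and below $\theta+\delta$, where $\theta+\delta<\min\{\mu,\theta\sqrt{1+\varepsilon}\}$. Then $T^F=1$, $T_\mu=\infty$, and $T_1\ge1+(\theta-I(1))/\delta$. Since $I(1)<\theta$, the last bound diverges as $\delta\downarrow0$. \qed

\section{Proof of Theorem \ref{thm:irregular}}

Normalize $\mu=C=1$, so that $V=v$. An agent's \emph{position} is his rank by arrival time among those present. Let $X_t$ be the number of service opportunities in the first $t$ units of time after he arrives. It is Poisson with mean $t$ and independent of the history at his arrival.

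Let $u_k$ be the expected time per cycle during which the queue has length $k\ge1$. This is also the expected number of services at length $k$, so $b=\sum_ku_k$. A service at length one ends the cycle. Each service at length $k+1$ is matched by an earlier arrival at length $k$. Hence
\begin{equation}\label{eq:balance}
u_1\le1,\qquad u_{k+1}\le\lambda_ku_k\quad(k\ge1).
\end{equation}
In particular, $u_k\le w_k:=\lambda_1\cdots\lambda_{k-1}$. The constraint $U(0)\ge0$ reads
\begin{equation}\label{eq:IR}
\sum_{k\ge1}(v-k)u_k\ge0 .
\end{equation}
The substitution $u_k=p_k/(\lambda_0p_0)$ shows that $\Pi^R$ is the supremum of \eqref{eq:throughput} over summable $u\ge0$ satisfying \eqref{eq:balance} and \eqref{eq:IR}. Thus $\Pi^*\le\Pi^R$.

Conversely, any summable $u\ge0$ satisfying \eqref{eq:balance} is generated without removals. It suffices to admit with probability $u_1$ at length zero and $u_{k+1}/(\lambda_ku_k)$ at length $k$, where $0/0=0$. The expected number of agents per cycle who enter at position $k$ is then $u_k$.

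\begin{lemma}\label{lem:poisson}
Let $d\ge1$ and $M\ge2d$ be integers, and let $0\le z\le d$. The sum $\sum_{i=0}^M(i-z)\Pr(X_t=i)$ is at least $-z$ for all $t$, and it is nonnegative for $t\ge2d$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, the sum is at least
\[
\sum_{i=0}^{2d}(i-d)\Pr(X_t=i)=\sum_{i=1}^di\big[\Pr(X_t=d+i)-\Pr(X_t=d-i)\big],
\]
and $\Pr(X_t=i)$ is nondecreasing in $i$ for $i\le t$.
\end{proof}

\subsection{Part (i)}

Let $v\ge e^3$ and $d=\lfloor(\log v)/3\rfloor$. Then $v\ge2d+1$ and $e^{2d}\le v^{2/3}\le v/d$. Take any $u$ that is feasible in the relaxed program, and define
\[
\tilde u_k=\begin{cases}u_k&k\le v,\\ e^{-2d}u_k&v<k\le v+d,\\ 0&k>v+d.\end{cases}
\]
This sequence satisfies \eqref{eq:balance}. Generate it without removals and serve FCFS. An agent at position $\ell$ then has continuation payoff $v-\ell$, so
\[
U(t)=\sum_k\tilde u_k\sum_{i=0}^{k-1}(v-k+i)\Pr(X_t=i).
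\]
For $k\le v$, the inner sum is at least $(v-k)e^{-t}$. For $v<k\le v+d$, Lemma~\ref{lem:poisson} applies with $z=k-v$. So $U(t)\ge0$ for $t\ge2d$. For $t<2d$,
\[
U(t)\ge e^{-2d}\sum_{k\le v+d}(v-k)u_k\ge0
\]
by \eqref{eq:IR}. The mechanism is therefore obedient.

By \eqref{eq:IR} again, $\sum_{k>v+d}u_k\le(v/d)\sum_{k\le v}u_k$. Writing $\tilde b=\sum_k\tilde u_k$, we obtain $\tilde b\le b\le(1+v/d)\tilde b$. By \eqref{eq:throughput}, the ratio of the two throughputs is at most $1+v/d$. \qed

\subsection{Two bottleneck environments}

From now on $v$ is large. Let
\[
g=\lceil\log_2v\rceil,\qquad K=\lceil v\rceil+8g,\qquad\kappa=e^{-22}/40,
\]
so that $v\le2^g<2v$. For $j\in\{1,g\}$, environment $\mathcal E_j$ has arrival rates
\[
\lambda_0=4^{-g},\qquad\lambda_j=\varepsilon:=\kappa\,2^{g+j-K}/g,\qquad\lambda_k=2\ \text{ for all other }k .
\]
Regularity fails only at $k=j+1$. We have $w_k=2^{k-1}$ for $k\le j$ and $w_k=\varepsilon2^{k-2}$ for $k>j$. Hence
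\begin{equation}\label{eq:mass}
\frac{\kappa\,2^{g+j}}{4g}\le\sum_{j<k\le K}w_k\le\frac{\kappa\,2^{g+j}}{2g}.
\end{equation}
Note that $\varepsilon\le2^{-v}$.

\begin{lemma}\label{lem:bottleneck}
For large $v$, the bound $b\le4\cdot2^j$ holds for every obedient mechanism in $\mathcal E_1$ and for every obedient FCFS mechanism in $\mathcal E_g$.
\end{lemma}

\begin{proof}
Call an admitted agent \emph{low} if he found fewer than $j$ agents on arrival, and \emph{high} otherwise. At most $j$ low agents are present at any time, since the latest of them found all the others there. The expected number of low agents per cycle is at most $1+2\sum_{1\le k<j}w_k<2^j$. We bound $U(t)$ at $t=3g$.

The low agents contribute at most $2^j$. Indeed, under FCFS in $\mathcal E_g$, a low agent stays beyond age $t$ only if $X_t<g$, and
\[
\Pr(X_t<g)\le2^g\,\E\,2^{-X_t}=2^ge^{-3g/2}\le2^{-g}\le1/v .
\]
In $\mathcal E_1$, only the first agent of the cycle can be low. Under any mechanism, he stays beyond age $t$ only if $X_t=0$ or someone arrives while he is alone. So he contributes at most $v(e^{-3g}+\varepsilon)\le2$.

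Now let $y=\sum_{k>j}u_k$. The expected number of high agents is at most $\varepsilon w_j+2y$. Their expected total time in the queue is at least $\sum_{k>j}(k-j)u_k$. So their expected total time after age $t$ is at least
\[
\sum_{k>j}(k-j)u_k-t(\varepsilon w_j+2y).
\]
They receive at most $y$ services in expectation at lengths above $j$. To count their other services, note that each high agent starts, or arrives during, a spell in which the length exceeds $j$. The expected number of such spells is at most $\varepsilon w_j$, and at most $j$ agents remain when a spell ends. So high agents receive at most $j\varepsilon w_j$ services in expectation at lengths up to $j$.

Combining these estimates gives
\[
0\le U(t)\le2^j+(vj+t)\varepsilon w_j+\sum_{k>j}(v+j+2t-k)u_k .
\]
The middle term is at most one for large $v$. Let $M=K-g+1$, which is at least $v+j+2t+1$. Adding $y$ to both sides and using $u_k\le w_k$, we get
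\[
y\le2^j+1+\sum_{j<k\le M}(M-k)\,\varepsilon2^{k-2}\le2^j+1+\varepsilon2^{M-1}\le3\cdot2^j .
\]
Since $\sum_{k\le j}u_k<2^j$, the lemma follows.
\end{proof}

\subsection{Parts (ii) and (iii)}

Consider the cutoff policy that admits an arrival if and only if fewer than $K$ agents are present, and removes nobody. It has $u_k=w_k$ for $k\le K$. By \eqref{eq:mass},
\[
\frac{\kappa\,2^{g+j}}{4g}\le b\le4^g=\frac1{\lambda_0},
\]
so its throughput is at least $\lambda_0\kappa\,2^{g+j}/(8g)$. The mechanisms in Lemma~\ref{lem:bottleneck} have throughput at most $4\lambda_02^j$. The ratio of the two is at least $\kappa v/(32g)$, which is of order $v/\log v$. It remains to show that this cutoff policy is feasible in the relaxed program for $\mathcal E_1$, and that it can be made obedient in $\mathcal E_g$.

\smallskip
\textbf{Part (iii).} In $\mathcal E_1$, by \eqref{eq:mass},
\[
\sum_{k\le K}(v-k)w_k\ge v-1-(8g+1)\frac{\kappa\,2^g}{g}\ge v-1-18\kappa v\ge0 .
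\]
So \eqref{eq:IR} holds, which proves (iii).

\smallskip
\textbf{Part (ii).} In $\mathcal E_g$, serve a uniformly random agent when the length is at most $g$, and serve the oldest agent otherwise. We verify \eqref{IC} in three steps.

\smallskip
\emph{Step 1: an agent at position $\ell$ has continuation payoff at least $v-g-\ell$, whatever the queue length.} His position never rises. Each opportunity allocated by FCFS serves him or advances him, so he sees at most $\ell$ of these. Each opportunity allocated at random serves him with probability at least $1/g$, so he sees at most $g$ of these in expectation. Opportunities occur at rate one. His expected remaining wait is thus at most $\ell+g$. In particular, at positions up to $g$ his continuation payoff is at least $v/2$.

\smallskip
\emph{Step 2: agents who enter at positions above $g$ contribute at least $-5\kappa4^g$ to $U(t)$, and at least zero if $t\ge20g$.} Consider an agent who enters at position $k\in(g,K]$. While his position exceeds $g$, service is FCFS. So if $X_t\le k-g-1$, his position at age $t$ is $k-X_t$. Otherwise he has left or has a position of at most $g$. By Step 1, his expected contribution is at least
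\[
\sum_{i=0}^{k-g-1}(i-z)\Pr(X_t=i),\qquad z=k+g-v\le10g .
\]
This is nonnegative if $z\le0$. If $z>0$, then $k-g-1>v-2g-1\ge20g$, so Lemma~\ref{lem:poisson} applies with $d=10g$. Thus he contributes at least $-10g$ always, and at least zero for $t\ge20g$. By \eqref{eq:mass}, the expected number of such agents is at most $\kappa4^g/(2g)$, which proves the step.

\smallskip
\emph{Step 3: an agent who enters at position $g$ is still present at age $20g$ with probability at least $e^{-22}$.} Let $q=\lceil\sqrt g\rceil$, and consider the $20g$ units of time after he enters. The length exceeds $g$ during this time with probability at most $20g\varepsilon$. Excursions below $g$ start at rate at most one. By the gambler's ruin formula, each reaches $g-q$ with probability $1/(2^q-1)$. So the length falls to $g-q$ with probability at most $20g/(2^q-1)$. Finally, $\Pr(X_{20g}>21g)\to0$.

Hence, with probability tending to one, the length stays in $(g-q,g]$ and at most $21g$ services occur. The path of the queue length does not depend on who is selected. Given such a path, the agent survives with probability at least $(1-1/(g-q))^{21g}$, which tends to $e^{-21}$. This proves the step for large $v$.

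\smallskip
By Step 1, agents who enter at positions up to $g$ contribute a nonnegative amount at every age. So $U(t)\ge0$ for $t\ge20g$, by Step 2. For $t<20g$, recall that $w_g=2^{g-1}$ agents enter at position $g$ per cycle in expectation, and that $v>2^{g-1}$. The three steps give
\[
U(t)\ge2^{g-1}e^{-22}\,\frac v2-5\kappa4^g\ge\Big(\frac{e^{-22}}8-5\kappa\Big)4^g=0 .
\]
The mechanism is obedient, which proves (ii). \qed

\end{document}
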